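# Resilient Average Consensus in Large Undirected Networks under $f$-Local Attacks: The Optimal Maximum Degree Is $2f+\Theta(\sqrt{f\log f})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neighbors an agent needs if a large undirected network is to reach exact average consensus despite an $f$-local set of malicious agents. The two-hop detection method of Yuan and Ishii requires maximum degree $4f+2$, whereas the standard cut argument gives a lower bound of only $2f+1$. We prove that the optimal value is $2f+\Theta(\sqrt{f\log f})$ as $f\to\infty$. The setting is that of deterministic synchronous broadcast algorithms in which agents first announce their initial values and can identify the sender of each message. The lower bound holds even with unlimited storage and full knowledge of the topology. The matching networks are rings of layers, in which a misbehaving neighbor is detected within six rounds when message size is unrestricted. If agents that corrupt only relayed copies may remain in the average, five-hop relaying suffices, and the number of values stored by an agent does not depend on the network size. We also show that detection without delay requires maximum degree $4f+2$ in large networks.

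## I. Introduction

Average consensus is a basic task in multi-agent systems, and a single agent that injects false values can move its outcome arbitrarily. In the resilient average consensus (RAC) problem, the normal agents must nevertheless converge to the exact average over the agents that behave properly. Algorithms that discard extreme values [1] reach agreement but do not preserve the average. Exact methods therefore flood the initial values [2], or remove the influence of agents found to misbehave [3], [4].

Yuan and Ishii [5], building on [6], gave a fully distributed method of the second kind. It tolerates colluding malicious agents as long as each normal agent has at most $f$ of them as neighbors. In undirected networks, it requires any two agents at distance two to have $2f+1$ common neighbors. This condition is shown in [5] to be tight for that algorithm and to force degree at least $2f+1$ in connected incomplete graphs. The large undirected networks constructed there have maximum degree $4f+2$. In this paper, we determine how far the degree can be lowered when both the network and the algorithm may be chosen freely.

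Under the $f$-total model, such questions are governed by connectivity and minimum degree [7], [8]. Under locally bounded faults [9], the obstruction to reliable broadcast is a cut formed by two admissible fault sets. This notion is due to Pelc and Peleg [10], and Pagourtzis, Panagiotakos, and Sakavalas [11] used it to characterize solvability. These characterizations do not say how small the degrees of a graph without such a cut can be. On radio grids, the tolerable number of faults is about a quarter of a neighborhood [12], the same ratio as in [5]. Recent exact algorithms under edge attacks again rely on common neighbors [13]. To our knowledge, $2f+1$ and $4f+2$ are the best published bounds for our problem.

**Table I. Maximum degree for RAC in large undirected networks**

| Algorithms | Necessary | Sufficient |
|---|---|---|
| Two-hop detection of [5] | $4f+2$ (Proposition 1) | $4f+2$ [5] |
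| Any, earlier bounds | $2f+1$ | $4f+2$ |
| Any, this paper (large $f$) | $2f+c\sqrt{f\ln f}$ | $2f+(6+o(1))\sqrt{f\ln f}$ |

Our contributions, listed in Table I, concern the deterministic broadcast model of Section II. The main one is the lower bound. We show that a resilient graph with degrees close to $2f$ must contain many nodes with almost equal neighborhoods, as well as a region resembling a chain of layers. From this structure we build a cut that defeats every algorithm. Second, we construct networks that match the bound up to the constant in the second term. Thus, for a given large degree, almost twice as many malicious neighbors can be tolerated as in [5]. Third, we show that this factor of two cannot be gained by any algorithm that detects misbehavior without delay.

Section II describes the model, and Section III states the main result. Sections IV and V give the lower bound and the construction, respectively. Section VI evaluates the construction numerically, and Section VII concludes. Two structural lemmas are proved in the Appendix.

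## II. Preliminaries and Problem Setting

### A. Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes and maximum degree $\Delta$, and let $f\ge1$. The set of neighbors of node $i$ is $\mathcal N_i$. For $P\subseteq\mathcal V$, let $\partial P$ be the number of edges with exactly one end in $P$. A *cut* is a node set whose removal leaves a disconnected graph. We compare neighborhoods by the pseudometric
$$\delta(u,v)=|\mathcal N_u\,\triangle\,\mathcal N_v|.$$

**Definition 1** ([1], [5]). A set $F\subseteq\mathcal V$ is *$f$-local* if every node outside $F$ has at most $f$ neighbors in $F$.

An *extension* of $P$ is obtained by adding nodes one at a time, each having at least $f+1$ neighbors in the current set. This process is known as bootstrap percolation. The maximal extension of $P$ is the smallest $f$-local set containing $P$. We call $P$ *contagious* if this set is $\mathcal V$. A contagious set has extensions of every size from $|P|$ to $n$. If $n>f$, it has more than $f$ nodes.

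### B. Algorithms and Threat Model

In each round $k=0,1,\dots$, every node broadcasts one message. All its neighbors receive that message and know its sender. In round $0$, node $i$ broadcasts its initial value $x_i\in\mathbb R$. The first message in [5] likewise reveals this value.

An *algorithm* specifies the later messages of node $i$, and its estimates $r_i[k]$, as deterministic functions of $x_i$ and the messages received so far. These functions may depend on $\mathcal G$, $f$, and $i$.

The malicious nodes form an unknown $f$-local set $\mathcal A\ne\mathcal V$, and the remaining nodes are normal. Malicious nodes may collude and broadcast anything, but each sends the same message to all its neighbors. The initial value of a malicious node is the real number, if any, that it broadcasts in round $0$.

A node *deviates* when it fails to announce an initial value or sends a message other than the prescribed one. Let $\mathcal V^*\supseteq\mathcal V\setminus\mathcal A$ be the set of nodes that never deviate.

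### C. Discrepancy and Concentration

We use three standard results.

- *Spencer's theorem* [14]. Given at most $q$ subsets of a set with at most $q$ elements, the elements can be split into two classes whose sizes within each given subset differ by $O(\sqrt q)$.
- *McDiarmid's inequality* [15]. Suppose that $Y$ is a function of $q$ independent variables, each of which can change it by at most $b$. Then $\Pr(|Y-\mathbb EY|\ge a)\le2\exp(-2a^2/(qb^2))$.
- *Chernoff's bound*. A binomial variable with mean $\mu$ lies in $[\mu/2,2\mu]$ with probability at least $1-2e^{-\mu/8}$.

## III. Resilient Average Consensus with Small Degrees

### A. Problem Statement

**Definition 2.** An algorithm achieves *weak RAC* if every execution has a set $\mathcal S\supseteq\mathcal V\setminus\mathcal A$ of nodes with initial values such that
$$\lim_{k\to\infty}r_i[k]=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}x_j\qquad\text{for every normal node } i.$$
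It achieves *RAC* if this always holds with $\mathcal S=\mathcal V^*$.

RAC is the problem posed in [5]. Let $\Delta^*(f)$ be the least integer such that RAC can be achieved on arbitrarily large graphs of maximum degree at most $\Delta^*(f)$.

### B. Main Result

**Theorem 1.** *In the model of Section II, there is an absolute constant $c>0$ such that the following hold for all sufficiently large $f$.*

*(a) If $n\ge f^2$ and $\Delta\le2f+c\sqrt{f\ln f}$, then no algorithm achieves weak RAC on $\mathcal G$.*

*(b) RAC can be achieved on arbitrarily large graphs with $\Delta\le2f+(6+o(1))\sqrt{f\ln f}$.*

*In particular, $\Delta^*(f)=2f+\Theta(\sqrt{f\log f})$.*

### C. The Cost of Instant Detection

We first explain the value $4f+2$. An algorithm *detects instantly* if, at the end of every round, each normal node can determine exactly which of its neighbors have deviated so far.

**Proposition 1.** *Let $n>(4f+2)^2$. Each of the following implies $\Delta\ge4f+2$:*

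*(a) $\mathcal G$ is connected, and any two nodes at distance two have at least $2f+1$ common neighbors;*

*(b) some algorithm achieves weak RAC on $\mathcal G$ and detects instantly.*

*Proof.* Fix a node $b$. We find numbers $k_i$, $i\ne b$, such that every $i\notin\mathcal N_b\cup\{b\}$ has at least $2f+1$ neighbors $j$ with $k_j<k_i$. Counting these edges gives
$$\Delta n/2\ge(2f+1)(n-\Delta-1).$$
For $\Delta\le4f+1$, this forces $n\le(4f+2)^2$.

In case (a), let $k_i$ be the distance from $b$. Apply the hypothesis to $i$ and the node two steps before it on a shortest path from $b$.

In case (b), let $E_\sigma$, $\sigma\in\{0,1\}$, be the attack-free execution with $x_b=\sigma$ and all other initial values zero. Let $k_i$ be the first round in which $i$ receives different messages in $E_0$ and $E_1$. It is finite because the limits differ.

For $i\notin\mathcal N_b\cup\{b\}$, let $Q$ be the set of senders of these differing messages. Each $j\in Q$ has $k_j<k_i$. Suppose that $|Q|\le2f$, and partition $Q$ into sets $Q_0\neq\emptyset$ and $Q_1$ of size at most $f$. Modify $E_\sigma$ so that, in round $k_i$, the nodes of $Q_\sigma$ send their messages from $E_{1-\sigma}$. Up to that round, node $i$ receives the same messages in both modified executions. However, the nodes of $Q_0$ have deviated in only one of them, a contradiction. ∎

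Condition (a) is known as geodetic connectivity. Edge counts for such graphs are studied in [16].

## IV. Necessary Degree for Every Algorithm

In this section, we prove Theorem 1(a).

### A. Necessary Graph Structure

The first lemma adapts the pair-cut argument of [10], [11]. It uses the familiar duplication of a network, as in [8].

**Lemma 1.** *Let $F_0,F_1$ be $f$-local, and let $C\subseteq F_0\cup F_1$. Suppose that nodes $i\notin F_0\cup F_1$ and $b\notin C\cup F_1$ lie in different components of $\mathcal G-C$. Then no algorithm achieves weak RAC.*

*Proof.* Let $B$ be the component of $b$. Run the algorithm in a system with two copies $B_0,B_1$ of $B$ and one copy of every other node. All initial values are zero, except that the copy of $b$ in $B_1$ has value one. Nodes of $B_\sigma$ hear their neighbors in $B_\sigma$ and in $C$. Nodes of $C\cap F_0$ hear the copies in $B_1$ of their neighbors in $B$, and nodes of $C\setminus F_0$ hear the copies in $B_0$.

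The broadcasts of $B_\sigma$ and $\mathcal V\setminus B$ form an execution on $\mathcal G$ with $\mathcal A=F_\sigma$. Node $i$ is normal and receives the same messages in both executions. For $\sigma=0$, its limit must be zero. For $\sigma=1$, node $b$ is normal, so the limit must be positive. ∎

**Lemma 2.** *Suppose that weak RAC can be achieved on $\mathcal G$ and $n\ge2f+2$. Then:*

*(a) no cut is the union of two $f$-local sets;*

*(b) every node has degree at least $2f+1$;*

*(c) if $P$ is not contagious, every node has at least $f+1$ neighbors outside $P$.*

*Proof.* Part (a) follows from Lemma 1. It implies (b), since sets of at most $f$ nodes are $f$-local.

For (c), suppose that $|\mathcal N_h\setminus P|\le f$. Let $F_0\ne\mathcal V$ be the maximal extension of $P$, and put $F_1=\mathcal N_h\setminus F_0$. By (b), a node outside $F_0$ has at least $f+1$ neighbors outside $F_0$, so $|\mathcal V\setminus F_0|\ge f+2$. Hence there is a node $i\notin F_0\cup F_1\cup\{h\}$. Lemma 1 with $C=\mathcal N_h$ and $b=h$ gives a contradiction. ∎

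### B. Graphs with Degrees Close to $2f$

For the rest of this section and in the Appendix, assume for a contradiction that weak RAC can be achieved on $\mathcal G$, where
$$n\ge f^2,\qquad \Delta\le2f+t,\qquad t=\lfloor c\sqrt{f\ln f}\rfloor .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We choose constants $\varepsilon$, $\Lambda$, and $c$ in this order, and then take $f$ large. In particular, $\Delta\le3f$, $\Delta^2\le5f^2$, and $\sqrt f=o(t)$.

For any set $C$, at most $6|C|$ nodes have $f/2$ or more neighbors in $C$. By Spencer's theorem, there is a partition $C=C^+\cup C^-$ with
$$\bigl|\,|\mathcal N_v\cap C^+|-|\mathcal N_v\cap C^-|\,\bigr|=O(\sqrt{|C|})\quad\text{whenever }|\mathcal N_v\cap C|\ge f/2.\tag{1}$$

We first show that every neighborhood has many near copies.

**Lemma 3.** *For every node $h$ and every $\rho\in[20t,f]$, at least $\rho/20$ nodes $v$ satisfy $\delta(v,h)\le\rho$.*

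*Proof.* Apply (1) to $C=\mathcal N_h$, naming the classes so that $|C^-|\le|C^+|$. The error in (1) is at most $t$, and $|C^-|\le f+t/2$. Adding at most $t/2$ nodes to $C^+$ gives a set $P$ with $|\mathcal N_h\setminus P|\le f$. By Lemma 2(c), $P$ is contagious.

Extend $P$ by $q=\lfloor\rho/10\rfloor$ nodes, and note that $t\le\rho/20\le q\le f/10$. Each added node $v$ has at least $f-q-t/2\ge f/2$ neighbors in $C^+$. By (1), it has at least $2f-2q-2t$ neighbors in $\mathcal N_h$. Therefore
$$\delta(v,h)\le2(2f+t)-2(2f-2q-2t)=4q+6t\le\rho.\qquad∎$$

Next, we find a set $J$ that is almost a cut but is far from containing any whole neighborhood.

**Lemma 4.** *Fix $\varepsilon\in(0,1/100]$. For large $f$, there is a partition $\mathcal V=L\cup J\cup R$ such that:*

*(a) $|L|\ge f$ and $|L\cup J|\le24f$;*

*(b) every node of $L$ has at most $\varepsilon f$ neighbors in $R$;*

*(c) every node of $\mathcal V$ has at least $2f/5$ neighbors in $L\cup R$.*

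The bound $\varepsilon f$ in (b) is much too weak for our purpose. Using Lemma 3 at many scales, we reduce it to $O(t)$ on a representative part of $L$.

**Lemma 5.** *There is an absolute constant $\varepsilon\in(0,1/100]$ for which the partition in Lemma 4 admits sets $L'\subseteq L$, $Z\subseteq R$, and a number $\gamma=f^{-1/8+o(1)}$ such that:*

*(a) $\gamma f/2\le|L'|\le25\gamma f$;*

*(b) every node with at least $f/5$ neighbors in $L$ has at least $\gamma f/10$ neighbors in $L'$;*

*(c) $|Z|\le f/10$, and every node of $L'$ has $O(t)$ neighbors in $R\setminus Z$.*

Lemmas 4 and 5 are proved in the Appendix.

### C. Construction of the Attack

*Proof of Theorem 1(a).* Take the sets from Lemmas 4 and 5. Form $X\subseteq L'$ by including each node independently with probability
$$p=\frac{\Lambda t}{\gamma f}=o(1).$$
Let $C$ be the set of nodes outside $X$ with a neighbor in $X$. We show that, with probability tending to one, $C$ violates Lemma 2(a).

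By Chernoff's bound, $0<|X|\le50\Lambda t$ with probability $1-o(1)$. In that case, Lemma 5(c) gives
$$|C|\le|L\cup J|+|Z|+O(t)|X|=O(\Lambda t^2).\tag{2}$$
Thus $|X\cup C|<n$, and $C$ is a cut. We claim that, with probability $1-o(1)$,
$$|\mathcal N_v\setminus C|\ge\Lambda t/20\qquad\text{for all }v\in\mathcal V.\tag{3}$$

*Case 1: $v$ has at least $f/5$ neighbors in $L$.* By Lemma 5(b), $|\mathcal N_v\cap X|$ has mean at least $\Lambda t/10$. Hence (3) fails at $v$ with probability $e^{-\Omega(t)}$. There are $O(f)$ such nodes.

*Case 2: $v$ has fewer than $f/5$ neighbors in $L$.* By Lemmas 4(c) and 5(c), it has at least $f/10$ neighbors in $R\setminus Z$. Let $Y_v$ be the number of these with no neighbor in $X$. All nodes counted by $Y_v$ lie outside $C$.

There are $O(\gamma ft)$ edges between $L'$ and $R\setminus Z$. So all but at most $f/20$ nodes of $R\setminus Z$ have $O(\gamma t)$ neighbors in $L'$. Each such node has no neighbor in $X$ with probability at least
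$$\exp(-O(p\gamma t))=\exp(-O(\Lambda t^2/f))\ge f^{-0.01},\tag{4}$$
provided that $c$ is small enough in terms of $\Lambda$. Hence $\mathbb EY_v\ge f^{0.99}/20$.

The choice made at one node of $L'$ changes $Y_v$ by $O(t)$. McDiarmid's inequality gives
$$\Pr\bigl(Y_v<f^{0.99}/40\bigr)\le2\exp\Bigl(-\Omega\Bigl(\frac{f^{1.98}}{\gamma ft^2}\Bigr)\Bigr)\le\exp(-f^{0.1}).$$
The variable $Y_v$ is constant unless $v$ is one of the $O(f^3)$ nodes within two hops of $L'$. Since $f^{0.99}/40\ge\Lambda t/20$, a union bound proves (3).

Fix an outcome in which $C$ is a cut and (2) and (3) hold. Partition $C$ as in (1). A node with at least $f/2$ neighbors in $C$ has at most
$$\tfrac12\bigl(2f+t-\Lambda t/20+O(\sqrt\Lambda\,t)\bigr)$$
neighbors in either class. This is at most $f$ if $\Lambda$ is a sufficiently large absolute constant. Every other node has fewer than $f/2$ neighbors in $C$. Thus $C^+$ and $C^-$ are both $f$-local, contradicting Lemma 2(a). ∎

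## V. Detection and Averaging in Sparse Networks

### A. Construction of the Graphs

Choose an integer $\tau\ge1$, put $s=f+\tau$, and let $d$ be the least integer with
$$d>2(s/\tau)\ln(es/\tau).$$
There is a bipartite graph $H$ with $s$ nodes on each side and maximum degree at most $d$ in which any two sets of $\tau$ nodes on opposite sides are joined by an edge. This is the standard random construction of a disperser; see [17]. Indeed, the union of $d$ independent uniformly random perfect matchings fails with probability at most
$$\binom s\tau^2(1-\tau/s)^{\tau d}\le(es/\tau)^{2\tau}e^{-d\tau^2/s}<1.$$

For $m\ge7$, the graph $\mathcal G_m$ consists of layers $\mathcal V_g$, $g\in\mathbb Z_m$, of $s$ nodes each. Consecutive layers are joined completely, as in [5]. Layers at cyclic distance two or three are joined by a copy of $H$. Hence
$$\Delta\le2f+2\tau+4d.\tag{5}$$
Put $\mathcal K_g=\mathcal V_{g-1}\cup\mathcal V_{g+1}$. Call a set $F$ *sparse* if $|F\cap\mathcal K_g|\le f$ for every $g$.

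**Lemma 6.** *The following hold in $\mathcal G_m$.*

*(a) Every $f$-local set $F\ne\mathcal V$ is sparse.*

*(b) Let $F,F'$ be sparse, and let $h\ne i$ lie in layers at cyclic distance $\ell$. Then some path from $h$ to $i$ of length at most $\max\{\ell,3\}+2$ has no interior node in $F\cup F'$.*

*Proof.* (a) If $|F\cap\mathcal K_g|>f$, then $\mathcal V_g\subseteq F$. Since $s>f$, the adjacent layers also lie in $F$. Repeating this gives $F=\mathcal V$.

(b) Let $U=\mathcal V\setminus(F\cup F')$, and call a layer *rich* if it contains at least $\tau$ nodes of $U$. Since $|U\cap\mathcal K_g|\ge2\tau$, every layer is next to a rich layer. In particular, successive rich layers are at distance at most three.

Number the layers so that $h\in\mathcal V_0$ and $i\in\mathcal V_\ell$. The claim is immediate if $\ell=1$ or if some rich layer is next to both $\mathcal V_0$ and $\mathcal V_\ell$. Otherwise $\ell\ge2$. Put $a=1$ if layer $1$ is rich, and $a=-1$ otherwise. Put $b=\ell-1$ if layer $\ell-1$ is rich, and $b=\ell+1$ otherwise. Then $a<b$, both layers are rich, and there are at most $\max\{\ell,3\}+1$ rich layers from $a$ to $b$.

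Whenever two successive rich layers in this range are at distance two or three, choose an edge of $H$ between their nodes in $U$. No layer meets two chosen edges, because it is next to a rich layer. In each remaining rich layer of the range, choose any node of $U$. Together with $h$ and $i$, the chosen nodes form a walk that contains the required path. ∎

### B. Detection Algorithm Design

We decode relayed values with the path-covering rule of [11]. Let $h$ and $i$ lie in layers at cyclic distance $\ell$, and let $\lambda\ge\max\{\ell,3\}+2$. Suppose that a broadcast of $h$ is forwarded, one hop per round, along all paths of length at most $\lambda$. A missing or malformed value is treated as a special symbol. Node $i$ *accepts* a value if some sparse set meets the interior of every such path from $h$ to $i$ that did not deliver this value.

**Lemma 7.** *Node $i$ accepts the actual broadcast of $h$ and no other value, whether or not $h$ and $i$ are normal.*

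*Proof.* Node $h$ sends the same value on every path, and a path whose interior avoids $\mathcal A$ delivers it. The sparse set $\mathcal A$ therefore certifies that value. A sparse set $F'$ certifying another value would meet the interiors of all paths whose interiors avoid $\mathcal A$. This contradicts Lemma 6(b). ∎

### C. Averaging with Local Storage

To keep storage local, we let the nodes of $\mathcal K_g$ act as a committee that monitors layer $g$ and holds its share of the sum. A committee uses majority voting, as in [5], [6].

**Algorithm 1.** After round $0$, each node of $\mathcal K_g$ computes the vector
$$z_g[0]=\sum_j(x_j,1)\in\mathbb R^2,$$
where $j$ ranges over the nodes of $\mathcal V_g$ that announced a value. Each phase $q=0,1,\dots$ lasts five rounds and has the following steps.

1. **Transmit.** Each node of $\mathcal V_g$ broadcasts its *report* $(z_{g-1}[q],z_{g+1}[q])$. Reports are forwarded along all paths of length at most five.
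2. **Vote.** Each node of $\mathcal K_g$ decodes the reports from $\mathcal K_{g-1}\cup\mathcal K_{g+1}$. It obtains $z_{g-1}[q]$ and $z_{g+1}[q]$ by majority within the respective committees.
3. **Detect.** It forms the set $D_g[q]$ of nodes of $\mathcal V_g$ that announced a value and whose reports differ from this pair for the first time.
4. **Update.** It sets
$$z_g[q+1]=\frac{z_{g-1}[q]+z_g[q]+z_{g+1}[q]}3-\sum_{j\in D_g[q]}(x_j,1).\tag{6}$$

The estimate of a node in $\mathcal V_g$ is the first entry of $z_{g+1}$ divided by the second, or zero if the second entry vanishes.

**Theorem 2.** *For all $f,\tau\ge1$ and $m\ge7$, the following hold on $\mathcal G_m$.*

*(a) An algorithm with unrestricted message size achieves RAC. Each normal node detects a deviation of a neighbor at most six rounds after it occurs.*

*(b) Algorithm 1 achieves weak RAC, where $\mathcal S\supseteq\mathcal V^*$ consists of the nodes that announce a value and never send a wrong report. Each node stores $O(\Delta^5)$ real numbers and identifiers.*

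*Proof.* (a) In every round $k\ge1$, let each node broadcast the list of messages it received in round $k-1$, together with their senders. This forwards every broadcast along every path. By Lemma 7, a normal node decodes each broadcast in the network after a finite delay.

A node deviates in round $k\ge1$ exactly when its list differs from the actual broadcasts of its neighbors in round $k-1$. Thus every deviation is eventually found, and no node is falsely accused. Let $r_i[k]$ be the average of the decoded initial values of the nodes not yet found to deviate. After finitely many rounds, this equals the average over $\mathcal V^*$.

If $j\in\mathcal N_i$, all neighbors of $j$ lie within six layers of $i$. Paths of length at most eight suffice to decode their broadcasts from round $k-1$. These copies arrive by round $k+6$.

(b) The reports needed in Step 2 come from layers at distance at most three, so Lemma 7 applies with $\lambda=5$. Each committee has $2s>2f$ members, of which at most $f$ are malicious. By induction on $q$, all nodes of $\mathcal K_g\cap\mathcal V^*$ hold the same $z_g[q]$, obtain the correct vectors in Step 2, and form the same set $D_g[q]$. This set contains no node of $\mathcal V^*$.

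Each node is removed at most once. After the last removal, $\sum_gz_g[q]=\sum_{j\in\mathcal S}(x_j,1)$, and (6) is a linear iteration with a primitive doubly stochastic matrix. Every $z_g[q]$ therefore converges to $\frac1m\sum_{j\in\mathcal S}(x_j,1)$, and the estimates converge to the average over $\mathcal S$.

A node stores the copies relayed in the current phase, its two vectors, and the initial values and detection status of two layers. This gives the storage bound. ∎

*Proof of Theorem 1(b).* Take $\tau=\lceil\sqrt{f\ln f}\rceil$. Then $d=(1+o(1))\sqrt{f\ln f}$, and the claim follows from (5) and Theorem 2(a). ∎

### D. Discussions and Comparisons with Related Works

Both bounds reflect the same balance. Enlarging a layer by $\tau$ leaves about $\tau$ nodes outside any two candidate adversary sets. Linking these nodes costs a further degree of order $(f/\tau)\log(f/\tau)$. Estimate (4) shows that arbitrary graphs face this cost as well.

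The method of [5] retains several advantages. It covers directed graphs, uses only two hops, and does not assume that senders can be identified. Its majority rule is also cheap, whereas an exhaustive search for our sparse sets can take time exponential in $f$.

Our lower bound uses Definition 1, which constrains only the neighborhoods of normal nodes. We do not claim it for the variant in which malicious nodes must also have at most $f$ malicious neighbors, or for algorithms with digital signatures.

## VI. Numerical Examples

Table II evaluates (5). Each bound holds for any number $m\ge7$ of layers. The constants are not optimized, and we claim no improvement over [5] for small $f$.

**Table II. Maximum degrees of the two constructions**

| $f$ | $\tau$ | $d$ | Bound (5) | Layered graphs of [5] |
|---|---|---|---|---|
| 100 | 40 | 16 | 344 | 402 |
| 1,000 | 100 | 75 | 2,500 | 4,002 |
| 10,000 | 400 | 222 | 21,688 | 40,002 |

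## VII. Conclusion

In the deterministic broadcast model considered here, the optimal maximum degree for RAC in large undirected networks is $2f+\Theta(\sqrt{f\log f})$. Instant detection requires $4f+2$, and a delay of six rounds already attains the optimum up to the constant in the second term. That constant, the optimal average degree, and the exact values for small $f$ are not determined here.

## Appendix

### Proof of Lemma 4

*Step 1: An almost balanced orientation.* Every neighborhood is contagious by Lemma 2(c). Order $\mathcal V$ by listing one neighborhood first and the other nodes in the order of an extension. Direct each edge from its earlier end to its later end. Let $w(v)$ be the absolute difference between the out-degree and in-degree of $v$, and write $w(P)=\sum_{v\in P}w(v)$.

Outside the initial neighborhood, out-degree exceeds in-degree by at most $t$. The signed differences sum to zero, so
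$$w(\mathcal V)\le2(tn+\Delta^2)\le4tn.$$

Put $\eta=\varepsilon^2/6$ and $\kappa=36\lceil1+10/\eta\rceil$. Let $M$ be the adjacency matrix of $\mathcal G$ and $Q=\mathrm{Id}+2M/f$. Suppose that $P'$ extends $P$ by at most $\lceil f/2\rceil$ nodes. Each added node has at least $f/2$ neighbors in $P$, so the indicator vectors satisfy $\mathbf 1_{P'}\le Q\mathbf 1_P$. Hence every extension $P$ of $\mathcal N_h$ by at most $\kappa f$ nodes satisfies
$$w(P)\le w^{\mathsf T}Q^{2\kappa}M\mathbf 1_{\{h\}}.$$
The row sums of $Q$ and $M$ are at most $7$ and $3f$, respectively. The average of the right side over $h$ is therefore at most $12\cdot7^{2\kappa}tf=o(f^2)$. Fix a node $h$ for which it is at most the average.

*Step 2: A set with almost minimal boundary.* Start with $P_0=\mathcal N_h$. Given a contagious set $P_a$, extend it to a set $T_a$ of exactly $36f$ nodes. Each added node increases the boundary by at most $t$, so $\partial T_a\le\partial P_a+36tf$. If $T_a$ has a contagious subset with boundary at most $\partial T_a-\eta f^2$, call that subset $P_{a+1}$ and continue. Otherwise stop and put $T=T_a$.

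We have $\partial P_0\le5f^2$ and $\partial P_{a+1}\le\partial P_a-\eta f^2/2$, so the procedure stops with $a\le10/\eta$. The union $T_0\cup\dots\cup T_a$ is an extension of $\mathcal N_h$ by at most $\kappa f$ nodes. Thus $w(T)=o(f^2)$ and $\partial T\le(5+o(1))f^2$. Moreover,
$$\partial P>\partial T-\eta f^2\qquad\text{for every contagious }P\subseteq T.\tag{7}$$

*Step 3: A chain of six intervals.* Let $I$ be an interval of $T$ in the order from Step 1. Let $T^-$ and $T^+$ be the parts of $T$ before and after it. An edge *jumps* $I$ if it is directed from $T^-$ to $T^+$, from $T^-$ to $\mathcal V\setminus T$, or from $\mathcal V\setminus T$ to $T^+$. Let $\beta(I)$ be the number of such edges.

Write $\operatorname{in}(P)$ and $\operatorname{out}(P)$ for the numbers of edges entering and leaving $P$. Counting edges gives
$$\operatorname{in}(I)+\beta(I)=\operatorname{in}(T)+\operatorname{out}(T^-)-\operatorname{in}(T^-).$$
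For every $P\subseteq T$, we have $|\operatorname{in}(P)-\operatorname{out}(P)|\le w(T)$. Consequently,
$$\partial I=\partial T-2\beta(I)+o(f^2).\tag{8}$$

In particular, $\partial I\le6f^2$. By Lemma 2(c), a set $P$ that is not contagious has $\partial P\ge(f+1)|P|$. Hence every interval of $6f$ nodes is contagious.

Starting from the beginning of $T$, remove a shortest contagious initial interval six times. This yields consecutive intervals $I_1,\dots,I_6$ with $f<|I_a|\le6f$. Deleting the last node of $I_a$ leaves a set that is not contagious, so
$$|\mathcal N_v\setminus I_a|\ge f\qquad\text{for every }v\in\mathcal V.\tag{9}$$

By (7) and (8), $\beta(I_a)\le\eta f^2$. Call an edge *long* if it jumps one of the six intervals. There are at most $\varepsilon^2f^2$ long edges. For $2\le a\le5$, an edge with one end in $I_a$ is long unless its other end lies in $I_{a-1}\cup I_a\cup I_{a+1}$.

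*Step 4: The partition.* We claim that every node has at least $f/2$ neighbors outside $I_2\cup I_5$. Suppose that $v$ does not. By (9), it has more than $f/2$ neighbors in each of $I_2$ and $I_5$. Lemma 3 with $\rho=f/4$ then gives at least $f/80$ nodes with at least $f/4$ neighbors in each of these two intervals.

Each such node lies outside $I_1\cup I_2\cup I_3$ or outside $I_4\cup I_5\cup I_6$. It is therefore incident with at least $f/4$ long edges. This gives at least $f^2/640>\varepsilon^2f^2$ long edges, a contradiction.

Put $R=\mathcal V\setminus(I_2\cup I_3\cup I_4\cup I_5)$. All edges between $I_3\cup I_4$ and $R$ are long. So at most $\varepsilon f$ nodes of $I_3\cup I_4$ have more than $\varepsilon f$ neighbors in $R$. Let $J$ consist of these nodes together with $I_2\cup I_5$, and let $L=(I_3\cup I_4)\setminus J$. Parts (a) and (b) follow, and (c) holds because $f/2-\varepsilon f\ge2f/5$. ∎

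### Proof of Lemma 5

The proof is a chaining argument in the pseudometric $\delta$. None of its implied constants depends on $\varepsilon$.

*Step 1: Nets.* Put $\rho_j=16^{-j}f$, and let $j_1$ be the largest $j$ with $\rho_j\ge40t$. Thus $\rho_{j_1}<640t$. Let $W$ be the set of nodes with at least $f/5$ neighbors in $L\cup J$. By Lemmas 2(b) and 4(b), $L\subseteq W$.

For $1\le j\le j_1$, choose a maximal set $W_j\subseteq W$ whose pairwise $\delta$-distances exceed $\rho_j$. Every node of $W$ is within $\rho_j$ of some node of $W_j$.

The balls of radius $\rho_j/2$ about the nodes of $W_j$ are disjoint. By Lemma 3, each contains at least $\rho_j/40$ nodes. All these nodes have at least $f/10$ neighbors in $L\cup J$, and at most $720f$ nodes have that property. Hence $|W_j|=O(16^j)$.

*Step 2: Nested cells.* Assign each node of $L$ to a node of $W_{j_1}$ within distance $\rho_{j_1}$. Assign each node of $W_{j+1}$ to a node of $W_j$ within distance $\rho_j$. Composing these assignments gives maps $\pi_j:L\to W_j$ with $\delta(v,\pi_j(v))\le2\rho_j$.

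List $L$ lexicographically by $(\pi_1,\dots,\pi_{j_1})$, so that the fibers of every $\pi_j$ are intervals. At level $j$, also cut the list into consecutive blocks of length $16^{j_1-j}t\in[\rho_j/640,\rho_j]$, the last of which may be shorter. A *level-$j$ cell* is a nonempty intersection of such a block with a fiber of $\pi_j$.

The cells form nested partitions of $L$. Since blocks and fibers are both intervals, there are $O(16^j)$ cells at level $j$. Each has at most $\rho_j$ nodes and $\delta$-diameter at most $4\rho_j$.

*Step 3: Random thinning.* Let $j_0\ge2$ be a large absolute constant, and set $\varepsilon=16^{-j_0}$. Put $L_{j_0-1}=L$, $\gamma_{j_0-1}=1$, and $\gamma_j=2^{-j}$ for $j\ge j_0$. For $j=j_0,\dots,j_1$, form $L_j$ by keeping each level-$j$ cell in $L_{j-1}$ independently with probability $\gamma_j/\gamma_{j-1}$. Define
$$L'=L_{j_1},\qquad\gamma=\gamma_{j_1}=(\rho_{j_1}/f)^{1/4}=f^{-1/8+o(1)},\qquad\mu_j(P)=\frac{|P\cap L_j|}{\gamma_jf}.$$

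Given $L_{j-1}$, the variable $\mu_j(P)$ has mean $\mu_{j-1}(P)$. It is a sum of $O(16^j)$ independent terms in $[0,8^{-j}]$. Therefore
$$\Pr\bigl(|\mu_j(P)-\mu_{j-1}(P)|>2^{-j/2}\bigr)\le2\exp(-\Omega(2^j)).$$
Apply this at each level $j$ to $P=\mathcal V$ and to $P=\mathcal N_u$ for all $u\in W_j$. If $j_0$ is large enough, none of these events occurs with probability greater than $1/2$.

For $v\in W$, choose $u\in W_j$ with $\delta(u,v)\le\rho_j$. Replacing $\mathcal N_u$ by $\mathcal N_v$ changes each of $\mu_j$ and $\mu_{j-1}$ by at most $8^{-j}$. Thus, when none of the events occurs,
$$|\mu_{j_1}(P)-\mu_{j_0-1}(P)|\le\sum_{j\ge j_0}\bigl(2^{-j/2}+2\cdot8^{-j}\bigr)\le\frac1{10}$$
for $P=\mathcal V$ and for all $P=\mathcal N_v$ with $v\in W$. This gives (a) and (b).

*Step 4: The set $Z$.* Before the random choices, fix a representative node in every cell. To a level-$j_0$ cell, attach the neighbors in $R$ of its representative. There are at most $\varepsilon f$ of them. To a cell at level $j>j_0$, attach those neighbors in $R$ of its representative that are not neighbors of the representative of its parent cell. There are at most $4\rho_{j-1}$ of them.

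Let $Z$ be the union of the sets attached to all kept cells. A level-$j$ cell is kept with probability $2^{-j}$, so
$$\mathbb E|Z|\le O(8^{j_0})\,\varepsilon f+\sum_{j>j_0}O(8^j)\,\rho_{j-1}=O(2^{-j_0}f).$$
For large $j_0$, Markov's inequality gives $|Z|\le f/10$ with probability greater than $1/2$. Some outcome therefore satisfies this bound together with (a) and (b).

If $v\in L'$, the cells containing $v$ at levels $j_0,\dots,j_1$ were all kept. By induction on the level, $Z$ contains all neighbors in $R$ of their representatives. Hence $v$ has at most $4\rho_{j_1}=O(t)$ neighbors in $R\setminus Z$, which proves (c). ∎
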